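# UNIVERSAL PREDICTION BY A TELESCOPING SUM

Claude

*Autonomous unpublished manuscript*

We give a short proof of Algoet's theorem that, for every stationary process with values in a Polish space, the conditional distribution of the next outcome given the infinite past can be learned from finite pasts, weakly almost surely. The estimates use data records of deterministic length, and their consistency follows from the update formula for a sample variance and the martingale convergence theorem. A separate short argument treats the original estimates of Ornstein and Algoet.

*Key words and phrases.* Stationary processes, universal prediction, strong consistency, least squares.

**1. Introduction.** Consider a stationary process $\{X_t\}_{t\in\mathbb Z}$, not necessarily ergodic, with values in a Polish space $\mathscr X$. Write $X^{-t}=(X_{-t},\dots,X_{-1})$ and $X^-=(\dots,X_{-2},X_{-1})$. A *universal prediction scheme* is a single sequence of estimates $\hat P(dx\mid X^{-t})$ such that, whatever the stationary distribution $P$,

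$$\hat P(dx\mid X^{-t})\to P(dx\mid X^-)\quad\text{weakly almost surely as }t\to\infty. \tag{1}$$

Ornstein (1978) found such a scheme for finite $\mathscr X$. Algoet (1992) extended it to Polish spaces and completed the proof in Algoet (1995), cited below as [A95].

The simplest proof of existence that we know is that of Morvai, Yakowitz and Györfi (1996); see also the survey by Morvai and Weiss (2007). They average the outcomes observed at nested recurrence times of the quantized past. Their argument uses the recurrence theorem, a filtration indexed by stopping times, an identity for the conditional law of the outcome at a recurrence time, the strong law for martingale differences, and the martingale convergence theorem.

Our proof keeps only the last of these tools. A running mean predicts almost as well as the best function of the quantized $t$-past. If it is computed from the quantized $s$-past, then by orthogonality its mean squared distance from the best predictor given that longer past is at most the drop in minimum risk from $t$ to $s$, plus a small error. When each $s$ serves as the next $t$, these drops telescope. The squared errors are then summable, so they vanish almost surely.

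The ingredients are familiar. The inequality for running means comes from the update formula of Welford (1962) and is standard in sequential prediction; see Cesa-Bianchi and Lugosi (2006). Averages of sequential predictors were used to obtain results in expectation for stationary processes by Morvai, Yakowitz and Algoet (1997) and by Han, Jiang and Wu (2024). Both Ornstein and Morvai, Yakowitz and Györfi use the data record of one stage as the context of the next, and the telescoping is the usual energy increment argument. We have not seen these ideas combined to prove (1).

Sections 2 and 3 contain the whole proof. They give the conclusions of Theorems 11A and 11B of [A95], in the same generality of separable metric spaces, for simpler estimates. Section 4 is not needed for (1). It proves the same conclusions for the particular estimates of [A95], by shortening the argument of Ornstein and Algoet.

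**2. The estimates and their risk.** From now on $\mathscr X$ is any separable metric space. As usual, $X_t=X_0\circ T^t$ for an invertible measure-preserving transformation $T$. We write $Q(h)$ for $\int h\,dQ$.

Fix finite fields $\mathscr G_1\subseteq\mathscr G_2\subseteq\cdots$ whose union $\mathscr G$ generates the Borel $\sigma$-field of $\mathscr X$. The *$t$-context* $Z_i^t$ at time $i$ is the string of atoms of $\mathscr G_t$ that contain $X_{i-t},\dots,X_{i-1}$. Let $M_t$ be the number of strings of $t$ atoms of $\mathscr G_t$. The finite fields $\mathscr F_t=\sigma(Z_0^t)$ increase and generate $\sigma(X^-)$.

For $s\ge t$, let $\hat P_{s,t}$ be the empirical distribution of the sample

$$\bigl(X_{-i}:\ 1\le i\le s-t,\ Z^t_{-i}=Z^t_0\bigr).$$

If the sample is empty, let $\hat P_{s,t}$ be the unit mass at a fixed point $\xi\in\mathscr X$. This estimate depends only on $X^{-s}$. Moreover,

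$$\hat P_{s,t}(h)\text{ is }\mathscr F_s\text{-measurable whenever }h\text{ is }\mathscr G_s\text{-measurable.} \tag{2}$$

Put $t_1=1$. Given $t_k$, let $n_k$ be the least positive integer with $M_{t_k}(1+\ln n_k)\le 2^{-k}n_k$, and set

$$t_{k+1}=t_k+n_k,\qquad Q_k=\frac1{n_k}\sum_{t_k\le s<t_{k+1}}\hat P_{s,t_k}.$$

The numbers $t_k$ depend neither on $P$ nor on the data. Our scheme is $\hat P(dx\mid X^{-t})=Q_k(dx)$ for $t_{k+1}\le t<t_{k+2}$, with an arbitrary fixed value for $t<t_2$.

For a measurable function $h:\mathscr X\to[0,1]$ we use the notation

$$Y=h(X_0),\qquad g_t=E\{Y\mid\mathscr F_t\},\qquad r_t=E(Y-g_t)^2 .$$

By the martingale convergence theorem, $g_t\to g_\infty:=E\{Y\mid X^-\}$ almost surely.

LEMMA 1. *For every measurable $h:\mathscr X\to[0,1]$ and every $k\ge1$,*

$$E\bigl(Y-Q_k(h)\bigr)^2\le r_{t_k}+2^{-k}.$$

PROOF. Let $a_0,c,y_1,\dots,y_m\in[0,1]$, and let $a_j=(y_1+\cdots+y_j)/j$ for $1\le j\le m$. Since $ja_j=y_j+(j-1)a_{j-1}$, expanding the squares gives

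$$\Bigl(1-\frac1j\Bigr)(y_j-a_{j-1})^2=(y_j-c)^2+(j-1)(a_{j-1}-c)^2-j(a_j-c)^2 .$$

Sum over $j$ and use $(y_j-a_{j-1})^2\le1$ to obtain

$$\sum_{j=1}^m(y_j-a_{j-1})^2\le\sum_{j=1}^m(y_j-c)^2+1+\ln m. \tag{3}$$

Now write $t=t_k$, $n=n_k$ and $g_t=c(Z^t_0)$, where the function $c$ takes values in $[0,1]$. The variable $p_i=\hat P_{t+i,t}(h)\circ T^i$ is the mean of those $h(X_j)$, $0\le j<i$, for which $Z_j^t=Z_i^t$; it equals $h(\xi)$ if there are none. Group the times $0\le i<n$ by their context $z$, and apply (3) to each nonempty group with $c=c(z)$ and $a_0=h(\xi)$. There are at most $M_t$ groups, so

$$\sum_{i=0}^{n-1}\bigl(h(X_i)-p_i\bigr)^2\le\sum_{i=0}^{n-1}\bigl(h(X_i)-c(Z_i^t)\bigr)^2+M_t(1+\ln n).$$

Take expectations and divide by $n$. By stationarity,

$$\frac1n\sum_{i=0}^{n-1}E\bigl(Y-\hat P_{t+i,t}(h)\bigr)^2\le r_t+2^{-k}.$$

The lemma follows by convexity of the square. □

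**3. Consistency of the estimates $Q_k$.** We treat simple functions first and continuous functions afterwards.

THEOREM 1A. *Let $P$ be stationary and let $h$ be $\mathscr G_\kappa$-measurable for some $\kappa\ge1$. Then*

$$Q_k(h)\to E\{h(X_0)\mid X^-\}\quad\text{almost surely.}$$

PROOF. By linearity we may assume $0\le h\le1$. If $k\ge\kappa$, then $t_k\ge\kappa$, so $Q_k(h)$ is $\mathscr F_{t_{k+1}}$-measurable by (2). Since $Y-g_{t_{k+1}}$ is orthogonal to every $\mathscr F_{t_{k+1}}$-measurable variable, Lemma 1 gives

$$E\bigl(Q_k(h)-g_{t_{k+1}}\bigr)^2=E\bigl(Y-Q_k(h)\bigr)^2-r_{t_{k+1}}\le r_{t_k}-r_{t_{k+1}}+2^{-k}.$$

The differences on the right telescope, so

$$E\sum_{k\ge\kappa}\bigl(Q_k(h)-g_{t_{k+1}}\bigr)^2\le r_{t_\kappa}+1\le 2.$$

Hence $Q_k(h)-g_{t_{k+1}}\to0$ almost surely. Since $g_{t_{k+1}}\to g_\infty$ almost surely, the theorem follows. □

For weak convergence the fields must be related to the topology. We require that

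$$\text{every open set is a union of members of }\mathscr G. \tag{4}$$

This holds, for example, if $\mathscr G_t$ is generated by the first $t$ sets of a countable base.

THEOREM 1B. *Let $P$ be stationary and assume* (4). *For every bounded continuous function $h$,*

$$Q_k(h)\to E\{h(X_0)\mid X^-\}\quad\text{almost surely.}$$

*If $X_0$ has a regular conditional distribution given $X^-$, then $Q_k\to P(dx\mid X^-)$ weakly almost surely. In particular,* (1) *holds when $\mathscr X$ is Polish.*

PROOF. Let $u_m(x)$ and $v_m(x)$ be the infimum and supremum of $h$ on the atom of $\mathscr G_m$ that contains $x$. By (4), this atom eventually lies in any given neighborhood of $x$. Thus $u_m$ and $v_m$ converge to $h$ pointwise and boundedly. By Theorem 1A, almost surely for all $m$,

$$E\{u_m(X_0)\mid X^-\}\le\liminf_k Q_k(h)\le\limsup_k Q_k(h)\le E\{v_m(X_0)\mid X^-\}. \tag{5}$$

Letting $m\to\infty$ proves the first assertion.

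Suppose that a regular conditional distribution exists, as it does when $\mathscr X$ is Polish. Since $\mathscr G$ is countable, outside a single null set we have $Q_k(B)\to P(B\mid X^-)$ for all $B\in\mathscr G$. Outside that set, (5) holds for all $h$ and $m$ at once, with the conditional expectations read as integrals against $P(dx\mid X^-)$. Let $m\to\infty$ again. □

**4. The estimates of Ornstein and Algoet.** The scheme of [A95] selects one of the empirical estimates instead of averaging them. We take its estimate $\hat P_s(dx\mid\mathscr F^{-t})$ to be computed from the $s$-past, so that it is our $\hat P_{s,t}$, and call it well defined when its sample is nonempty.

A *$k$-chain* is a sequence of integers $k\le K=s_0<s_1<\cdots<s_K$ such that the estimates

$$\hat P_{s_i,t},\qquad 1\le i\le K,\quad K\le t\le s_{i-1}, \tag{6}$$

are well defined and any two of them differ by at most $1/k$ on every set in $\mathscr G_k$. The estimate of [A95] is $\hat P_k=\hat P_{s_K,s_{K-1}}$ for the first $k$-chain in a specified order. The order will play no role.

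The fields used in Theorem 11B of [A95] satisfy (4). Indeed, they are built from a convergence-determining sequence $\{h_j\}$ of bounded continuous functions so that $h_1,\dots,h_m$ oscillate by at most $2^{-m}$ on each atom of $\mathscr G_m$. If $x_m$ lies in the $\mathscr G_m$-atom of $x$, then $h_j(x_m)\to h_j(x)$ for all $j$. Hence $\delta_{x_m}\to\delta_x$ weakly, that is, $x_m\to x$. So these atoms eventually lie in any given neighborhood of $x$.

We keep the plan of Ornstein and Algoet, which is to show that repeated overestimates are exponentially unlikely. The required bound comes directly from the device by which Garsia (1965) proved the maximal ergodic theorem. Fix a measurable $h:\mathscr X\to[0,1]$ and $\alpha>0$. Call a pair $(s,t)$ with $s>t$ *high* if $\hat P_{s,t}$ is well defined and $\hat P_{s,t}(h)>g_t+\alpha$.

LEMMA 2. *For every $t\ge1$,*

$$P\{(s,t)\text{ is high for some }s\mid\mathscr F_t\}\le\frac1{1+\alpha}\quad\text{almost surely.}$$

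PROOF. Let $W=\{Z_0^t=z\}$ have positive probability, and let $g$ be the value of $g_t$ on $W$. Put

$$f=1_W(Y-g-\alpha),\qquad S_n=\max_{0\le m\le n}\sum_{i=1}^m f\circ T^{-i},\qquad S=\sup_n S_n .$$

On $W$, the event in the lemma is $\{S>0\}$. Since $S_n\circ T=(f+S_{n-1})^+$ and $0\le S_{n-1}\le S_n$, we have

$$S_n\circ T-S_n\le f\,1\{S_n\circ T>0\}.$$

The left side has mean zero. Letting $n\to\infty$ gives $E[f\,1\{S\circ T>0\}]\ge0$, and therefore

$$(g+\alpha)\,P(W\cap\{S\circ T>0\})\le E[Y1_W]=g\,P(W).$$

The events $\{S\circ T>0\}$ and $\{S>0\}$ have equal probability. They coincide off $W$, where $S\circ T=(f+S)^+=S$. Their intersections with $W$ thus have equal probability too, and $P\{S>0\mid W\}\le g/(g+\alpha)\le1/(1+\alpha)$. □

THEOREM 2. *If $P$ is stationary, then almost surely a $k$-chain exists for every $k$. Theorems* 1A *and* 1B *hold, under their respective hypotheses, with $\hat P_k$ in place of $Q_k$.*

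PROOF. Let $\mathscr I$ be the $T$-invariant $\sigma$-field, $W$ an atom of $\mathscr F_t$, and $B\in\mathscr G$. Almost surely on $W$ we have $P(W\mid\mathscr I)>0$. By the ergodic theorem, almost surely on $W$ the estimate $\hat P_{s,t}$ is well defined for large $s$ and

$$\lim_{s\to\infty}\hat P_{s,t}(B)=\frac{P(W\cap\{X_0\in B\}\mid\mathscr I)}{P(W\mid\mathscr I)}=P\{X_0\in B\mid\mathscr F_t\vee\mathscr I\}.$$

The last expression is a bounded martingale in $t$; call its limit $L(B)$. Choose $K\ge k$ so that it is within $1/(4k)$ of $L(B)$ for all $t\ge K$ and $B\in\mathscr G_k$. Then choose $s_1<\cdots<s_K$ in turn, so large that the estimates (6) are well defined and within $1/(2k)$ of $L$ on $\mathscr G_k$. This produces a $k$-chain.

To prove convergence, fix $\alpha>0$ and $h=1_B$ with $B\in\mathscr G_\kappa$. For $K\ge\kappa$, put $\sigma^K_0=K$ and let $\sigma^K_i$ be the least $s$ such that $(s,\sigma^K_{i-1})$ is high. Set $\sigma^K_i=\infty$ if there is no such $s$ or if $\sigma^K_{i-1}=\infty$. By (2), $\{\sigma^K_i=t\}\in\mathscr F_t$ for all $i$ and $t$. Lemma 2 and induction on $i$ therefore give

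$$P\{\sigma^K_i<\infty\}\le(1+\alpha)^{-i}.$$

By the Borel–Cantelli lemma and martingale convergence, there is almost surely a $k_0\ge\max(\kappa,1/\alpha)$ such that $\sigma^K_K=\infty$ for all $K\ge k_0$ and $g_t\le g_\infty+\alpha$ for all $t\ge k_0$.

Suppose that $\hat P_k(B)>g_\infty+3\alpha$ for some $k\ge k_0$. Every estimate (6) of the chosen chain then exceeds $g_\infty+2\alpha$ on $B$, so every pair $(s_i,t)$ in (6) is high. Taking $t=\sigma^K_{i-1}$ shows inductively that $\sigma^K_i\le s_i$ for $i\le K$. This contradicts $\sigma^K_K=\infty$.

Since $\alpha$ is arbitrary, $\limsup_k\hat P_k(B)\le P\{X_0\in B\mid X^-\}$ almost surely. The same bound for the complement of $B$ gives convergence, and linearity gives Theorem 1A for $\hat P_k$. The proof of Theorem 1B used only Theorem 1A and (4), so it applies unchanged. □
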